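\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}
\bibpunct[, ]{(}{)}{,}{a}{}{,}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\AUC}{\mathrm{AUC}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}

\title{\bf A Short Proof of the fairAUC Guarantee\\ via a Quadratic Objective}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We revisit the main theorem of Fong, Kumar, Mehrotra, and Vishnoi on fair feature acquisition. It states that, for binormal data, one round of their fairAUC procedure raises the area under the ROC curve (AUC) of the disadvantaged group by at least $\frac14\gamma^{3/2}\Delta$. Here $1-\gamma$ is the current AUC and $\Delta$ measures the new signal in a candidate feature. We give a self-contained proof that expands one square and shifts one integral. It yields the bound $\gamma(1-e^{-\Delta/2})$ for every instance. The original proof uses an unstated hypothesis that forces $\Delta\le1$. Our bound implies the original one throughout that range and beyond it. We also show that some restriction is necessary, because the original bound is false for large $\Delta$.
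\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

A lender or a hospital may find that its data rank the members of one group much less accurately than those of another. When the features carry little information about that group, retraining the classifier does not help, and new features have to be bought. \citet{fong} propose the fairAUC procedure for choosing them. In each round, it condenses the features already owned into a score, and buys the feature that combines best with this score on the group with the lower AUC.

How much does that group gain? The main theorem of \citet[Theorem 7.5, stated informally as Proposition 4.1]{fong} bounds the gain from below by
\begin{equation}\label{eq:original}
  \tfrac14\,\gamma^{3/2}\Delta_\ell,
  \qquad\text{where}\quad \Delta_\ell=\beta_\ell^2(1-\delta_\ell)^2,
\end{equation}
for every available feature $\ell$. Here $1-\gamma$ is the group's current AUC, $\beta_\ell$ measures how well the feature separates the classes, and $\delta_\ell$ measures its overlap with the current score.

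\subsection*{Our Contribution}

We show that a feature multiplies the distance of the AUC from $1$ by a factor of at most $e^{-\Delta_\ell/2}$. This is easier to prove than \eqref{eq:original}, which then follows in one line.

\subsubsection*{Advantages of the New Proof}

The only earlier proof that we know of is the original one. It imports the optimality theorem of \citet{su}, computes the class-conditional moments of the score, inverts a $2\times2$ covariance matrix, and simplifies the resulting rational expression. It then converts this into an AUC increment using a Gaussian tail bound, an integral estimate with its own auxiliary inequality, and a numerical estimate of the constant.

We instead write the best AUC in terms of the maximum of a concave quadratic, which can be bounded from below by evaluating it at one point. A single expansion around the current score shows both that this score is optimal for the old features and how much a new feature adds. We then compare the new Gaussian tail directly with the old one, so neither tail has to be estimated. No outside theorem is needed.

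\subsubsection*{Scope of the Guarantee}

Read literally, the original statement cannot be proved. The gain is less than $\gamma$, whereas \eqref{eq:original} is unbounded in $\beta_\ell$. The original proof uses $0\le\beta_\ell,\delta_\ell\le1$, and hence $\Delta_\ell\le1$, although the statement omits this condition. Our exponential bound needs no such condition. It gives \eqref{eq:original}, with the same constant, whenever $\Delta_\ell\le4/\sqrt\gamma-2$, a range that always contains $[0,3.65]$. Conversely, \eqref{eq:original} fails in every instance with $\Delta_\ell\ge4/\sqrt\gamma$. The strict inequality in the original statement also requires $\Delta_\ell>0$. Section~\ref{sec:limits} gives counterexamples, and shows that our argument implies every valid bound in terms of $\gamma$ and $\Delta_\ell$.

\section{Related Literature}

The ingredients of our proof come from three streams of work. Our contribution is to combine them into a shorter proof of a stronger guarantee.

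\subsection{Combining Markers}
The linear discriminant goes back to \citet{fisher}. \citet{bamber} identifies the AUC with the probability of ranking a positive example above a negative one, and \citet{su} find the linear score of largest AUC for binormal data. \citet{pinsky} and \citet{bansal} examine how correlation affects the value of an added marker, and \citet{kim} give a recent treatment of two scores with a common class covariance. We reprove the facts that we use, and avoid computing the optimal combination of two markers.

\subsection{Greedy Selection}
The link between discriminant analysis and least squares is also due to \citet{fisher}, and our quadratic objective is a form of it. Bounding the progress of a greedy method by a step along one new coordinate is standard in sparse approximation \citep{mallat,shalev}. We apply this device to a round of fairAUC.

\subsection{Gaussian Tails}
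Let $\Phi$ be the standard normal distribution function. The inequality $1-\Phi(\sqrt{x+y})\le e^{-y/2}(1-\Phi(\sqrt x))$, for $x,y\ge0$, is a familiar tool in the error analysis of convolutional codes \citep{viterbi}. It replaces the analytic lemmas of \citet{fong}, and we include its one-line proof.

\section{Preliminaries and Assumptions}

\subsection{Preliminaries}
The setting is that of \citet{fong}. Each individual has a class $Y\in\{0,1\}$, a group $A\in\{a,b\}$, and finitely many real features. Fix a round $t$. We write $X=X(t)$ for the vector of features owned at its start, and $Z^\ell$ for the features still available. A \emph{linear score} is a linear combination of features.

\begin{definition}[\bf AUC for a group]\label{def:auc}
Given a score and a group $g$, let $\mathrm{TPR}(\tau)$ and $\mathrm{FPR}(\tau)$ be the probabilities that the score exceeds $\tau$ in classes $1$ and $0$ of that group. The AUC of the score is $\int_0^1\mathrm{TPR}(\mathrm{FPR}^{-1}(x))\,dx$, or $\frac12$ if the score is constant. For a tuple $F$ of linear scores, $\AUC_g(F)$ is the largest AUC of a generalized linear model $\psi^{-1}(w^\top F)$, over all weights $w$ and all increasing invertible links $\psi$.
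\end{definition}

\subsection{The Binormal Assumption}

\begin{assumption}\label{asmp}
Given $A=g$ and $Y=y$, the vector of all features is Gaussian with an invertible covariance matrix. Its mean and covariance may depend on both $g$ and $y$. The summary statistics supplied to fairAUC are the true moments.
\end{assumption}

Fix a group $g$, and let a subscript $y$ denote conditioning on $A=g$ and $Y=y$. For linear scores $U$ and $V$, put
\[
  m(U)\coloneqq\Ex_1[U]-\Ex_0[U],\qquad
  \ip UV\coloneqq\Cov_0[U,V]+\Cov_1[U,V],\qquad
  \norm U^2\coloneqq\ip UU.
\]
The map $m$ is linear, and $\ip\cdot\cdot$ is an inner product because both covariance matrices are positive definite.

\section{Methodology}

\subsection{fairAUC Procedure}
The Fisher linear discriminant (FLD) score for group $g$ is\footnote{\citet{fong} also describe $S$ as an AUC-maximizing score, which leaves its scale free. Since $\delta_\ell$ depends on the scale, we take the one used in their procedure and proof. They write $\mu$ with absolute values. This agrees with \eqref{eq:fld} under their convention that class $1$ has the larger means, a convention that we do not need.}
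\begin{equation}\label{eq:fld}
  S\coloneqq\mu^\top\Sigma^{-1}X,\qquad\text{where}\quad
  \mu_j\coloneqq m(X^j)\quad\text{and}\quad\Sigma_{jk}\coloneqq\ip{X^j}{X^k}.
\end{equation}
The \emph{disadvantaged group} $g(t)$ is the one that minimizes $\AUC_g(X)$. Using the FLD score of this group, fairAUC acquires a feature $Z^i$ that maximizes $\AUC_{g(t)}(S,Z^\ell)$ over $\ell$.

\subsection{Theoretical Guarantees on the Gain in AUC}
The parameters of the guarantee are
\[
  \gamma\coloneqq1-\AUC_g(X),\qquad
  \beta_\ell\coloneqq\frac{|m(Z^\ell)|}{\norm{Z^\ell}},\qquad
  \delta_\ell\coloneqq\frac{|\ip S{Z^\ell}|}{|m(Z^\ell)|},
\]
and
\begin{equation}\label{eq:Delta}
  \Delta_\ell\coloneqq\beta_\ell^2(1-\delta_\ell)^2
  =\frac{\bigl(|m(Z^\ell)|-|\ip S{Z^\ell}|\bigr)^2}{\norm{Z^\ell}^2}.
\end{equation}
The last expression defines $\Delta_\ell$ even when $m(Z^\ell)=0$.

\begin{proposition}[\bf Informal version of Theorem~\ref{thm:main}]\label{prop:informal}
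For binormal data, each round of fairAUC raises the AUC of the disadvantaged group by at least $\max_\ell\gamma\,(1-e^{-\Delta_\ell/2})$.
\end{proposition}

\noindent The intuition is that $m(U)=\ip SU$ for every linear score $U$ built from $X$. The discrepancy $m(Z^\ell)-\ip S{Z^\ell}$ is therefore class separation that the current score does not account for. Adding a suitable multiple of $Z^\ell$ to $S$ puts it to use.

\section{Conclusion}
The fairAUC guarantee follows from one step of coordinate ascent on a quadratic, together with one comparison of Gaussian tails. This argument also improves the dependence on $\gamma$ from $\gamma^{3/2}$ to $\gamma$, and it covers arbitrarily strong features. Like the original result, it assumes binormal data and exact moments, and it does not address sampling error.

\section{Proofs}

\subsection{Proof of Proposition~\ref{prop:informal}}

\begin{theorem}[\bf Gain in AUC from one round]\label{thm:main}
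Under Assumption~\ref{asmp}, fix any round $t$ and either group $g$. For each available feature, let $G_\ell\coloneqq\AUC_g(S,Z^\ell)-\AUC_g(X)$. Then
\begin{equation}\label{eq:main}
  G_\ell\ \ge\ \gamma\bigl(1-e^{-\Delta_\ell/2}\bigr)
  \ \ge\ \frac14\,\gamma^{3/2}\min\Bigl\{\Delta_\ell,\ \frac4{\sqrt\gamma}-2\Bigr\},
\end{equation}
and the second inequality is strict if $\Delta_\ell>0$. If $g=g(t)$, the feature $Z^i$ acquired by fairAUC satisfies
\begin{equation}\label{eq:selected}
  \AUC_g(X,Z^i)-\AUC_g(X)\ \ge\ \max_\ell G_\ell.
\end{equation}
\end{theorem}

\noindent We make two remarks before the proof.
\begin{enumerate}
  \item {\bf (The original theorem).} Since $\gamma\le\frac12$, we have $4/\sqrt\gamma-2\ge4\sqrt2-2>3.65$. In particular, when $\beta_\ell,\delta_\ell\le1$ the right side of \eqref{eq:main} is exactly $\frac14\gamma^{3/2}\beta_\ell^2(1-\delta_\ell)^2$. Equations \eqref{eq:main} and \eqref{eq:selected} then give the two assertions of \citet[Theorem 7.5]{fong}.
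  \item {\bf (The advantaged group).} Equation~\eqref{eq:main} holds for both groups, and $\AUC_g(X,Z^i)\ge\AUC_g(S,Z^i)$. Taking $\ell=i$ therefore also gives their companion bound for the advantaged group.
\end{enumerate}

\subsubsection{Preliminaries}
For a linear score $U$, define the quadratic objective $L(U)\coloneqq2m(U)-\norm U^2$.

\begin{lemma}[\bf AUC as the maximum of a quadratic]\label{lem:quad}
For every tuple $F$ of linear scores,
\[
  \AUC_g(F)=\Phi\Bigl(\sqrt{\max\nolimits_{U\in\spn F}L(U)}\Bigr).
\]
\end{lemma}

\begin{proof}
A link only relabels thresholds, so it suffices to consider linear scores. For $U\ne0$, let $U_1$ and $U_0$ be independent draws of $U$ from the two classes, so that $U_1-U_0\sim\mathcal N(m(U),\norm U^2)$. Substituting $x=\mathrm{FPR}(\tau)$ in Definition~\ref{def:auc} shows that the AUC of $U$ is $\Pr[U_1>U_0]=\Phi(m(U)/\norm U)$. Among the multiples $cU$, the largest AUC is thus $\Phi(|m(U)|/\norm U)$, while the largest value of $L(cU)=2c\,m(U)-c^2\norm U^2$ is $m(U)^2/\norm U^2$. Now maximize over the unit sphere of $\spn F$. (If the span is $\{0\}$, both sides equal $\frac12$.)
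\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Write $Z=Z^\ell$, $\Delta=\Delta_\ell$, and $\alpha=L(S)$. Expanding the square gives, for every linear score $U$,
\begin{equation}\label{eq:expand}
  L(S+U)=\alpha+2r(U)-\norm U^2,\qquad\text{where}\quad r(U)\coloneqq m(U)-\ip SU.
\end{equation}
If $U=w^\top X$, then $r(U)=\mu^\top w-\mu^\top\Sigma^{-1}\Sigma w=0$. Hence $\alpha$ is the maximum of $L$ on $\spn X$. If instead $U=r(Z)Z/\norm Z^2$, then $L(S+U)=\alpha+r(Z)^2/\norm Z^2$, which is at least $\alpha+\Delta$ by \eqref{eq:Delta} and the triangle inequality. Lemma~\ref{lem:quad} now gives
\begin{equation}\label{eq:step}
  \AUC_g(X)=\Phi(\sqrt\alpha)
  \qquad\text{and}\qquad
  \AUC_g(S,Z)\ge\Phi(\sqrt{\alpha+\Delta}).
\end{equation}
In particular, $0<\gamma\le\frac12$. Substituting $x=\sqrt{s+\Delta}$ and $x=\sqrt s$, respectively, in the two Gaussian tail integrals, we get
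\[
  1-\Phi(\sqrt{\alpha+\Delta})
  =\int_\alpha^\infty\frac{e^{-(s+\Delta)/2}}{\sqrt{8\pi(s+\Delta)}}\,ds
  \ \le\ e^{-\Delta/2}\int_\alpha^\infty\frac{e^{-s/2}}{\sqrt{8\pi s}}\,ds
  =e^{-\Delta/2}\gamma.
\]
This proves the first inequality in \eqref{eq:main}. The second is trivial if $\Delta=0$. Otherwise, let $D>0$ be the minimum in \eqref{eq:main}. Since $e^{\Delta/2}>1+D/2$ and $2+D\le4/\sqrt\gamma$,
\[
  1-e^{-\Delta/2}>\frac D{2+D}\ge\frac{\sqrt\gamma}4\,D.
\]
Finally, $S\in\spn X$ and the choice of $i$ give $\AUC_g(X,Z^i)\ge\AUC_g(S,Z^i)=\max_\ell\AUC_g(S,Z^\ell)$ for $g=g(t)$. This is \eqref{eq:selected}.
\end{proof}

\subsection{Proof That the Restrictions Are Necessary}\label{sec:limits}

This section is not used in the proof above. It shows that the differences between Theorem~\ref{thm:main} and the original statement do not come from a weakness of the method.

\begin{observation}[\bf Limits of the guarantee]\leavevmode
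\begin{enumerate}
  \item For all $\alpha,\Delta\ge0$, equality holds in \eqref{eq:step} for the disadvantaged group of some instance.
  \item The lower bound \eqref{eq:original} fails in every instance with $\Delta_\ell\ge4/\sqrt\gamma$.
  \item The gain can equal \eqref{eq:original} when $\Delta_\ell=0$, even if $0<\beta_\ell,\delta_\ell\le1$.
\end{enumerate}
\end{observation}

\begin{proof}
(1) Take one owned feature $X$ and one available feature $Z$. Within each class of group $b$, let them be independent Gaussians of variance $\frac12$, with means $(0,0)$ in class $0$ and $(\sqrt\alpha,\sqrt\Delta)$ in class $1$. Define group $a$ in the same way with a larger value of $\alpha$, so that $b$ is disadvantaged. For group $b$, the features $X$ and $Z$ are orthonormal, $S=\sqrt\alpha\,X$, $L(S)=\alpha$, and \eqref{eq:Delta} equals $\Delta$. Moreover,
\[
  L(uX+vZ)=\alpha+\Delta-(u-\sqrt\alpha)^2-(v-\sqrt\Delta)^2.
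\]
The maximum is attained at $S+\sqrt\Delta\,Z$, so $\AUC_b(S,Z)=\AUC_b(X,Z)=\Phi(\sqrt{\alpha+\Delta})$.

(2) In this range, \eqref{eq:original} is at least $\gamma$. Every gain is less than $\gamma$, because every AUC is less than $1$ by Lemma~\ref{lem:quad}. For example, take $\alpha=1$ and $\Delta=16$ above, so that $\beta=4$ and $\delta=0$. The current AUC is about $0.841$, and \eqref{eq:original} would add about $0.253$ to it.

(3) Take $\alpha=1$ and $\Delta=0$ above, and offer $X+Z$ in place of $Z$. Then $\beta=1/\sqrt2$ and $\delta=1$. The span of the features is unchanged, so the gain and \eqref{eq:original} are both $0$.
\end{proof}

\noindent Since $\gamma$ determines $\alpha$, part (1) shows that \eqref{eq:step} is the best possible lower bound on $G_\ell$ in terms of $\gamma$ and $\Delta_\ell$. It therefore implies \eqref{eq:original} for every pair $(\gamma,\Delta_\ell)$ at which \eqref{eq:original} is a valid guarantee. This includes all such pairs in the remaining interval $4/\sqrt\gamma-2<\Delta_\ell<4/\sqrt\gamma$.

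\end{document}
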